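# Pointwise Kuhn–Tucker Conditions with Measure Multipliers and Applications to Perfect Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fields which take values in a compact convex set and solve a linear differential equation of constant rank having a Hölder continuous particular solution. The multipliers of the convex constraint are measures, and may be concentrated where the field is undefined. We prove that weak normality implies classical normality whenever the measure is compatible with the equation up to a term in $L^q$, $q>1$: at almost every point with respect to the measure, its direction is normal to the convex set at every essential value of the field. This is false for $q=1$. Under a safe-load condition, pointwise Kuhn–Tucker conditions follow, together with an exact addition rule for periodic fields. The flow rule of quasistatic perfect plasticity is shown to hold in the same sense, up to a $C^2$ Dirichlet boundary, in every dimension and for every compact convex set of admissible stress deviators.

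**Key Words.** Convex analysis, Addition rule, Measure multipliers, Lebesgue points, Plasticity.

**AMS Classification.** Primary 49J52, Secondary 49K20, 74C05.

## Introduction

The addition rule for subdifferentials is the usual route from a convex minimum problem to its multipliers [10]. Romano [22] replaced its classical hypothesis by a local condition, necessary and sufficient for the rule to hold up to a closure, and combined it with a product rule to derive the Kuhn–Tucker relations. His purpose was mechanical. He wished to express a plastic flow, normal to the elastic domain, as a combination of the gradients of the active yield modes, in the form due to Koiter [17].

In a continuous body the stress must meet the yield condition at almost every point and must also be in equilibrium. For this pair of constraints the addition rule fails in $L^2$, even after a closure; see Section 2 and the discussion in [16]. The missing subgradients come from measures, such as the plastic slips of Suquet's theory [24]. These may be concentrated on a null set, on which a measurable stress has no values. Normality is therefore imposed in a weak form, by the pairings of Anzellotti [3] and of Kohn and Temam [18].

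Whether the weak form restores the classical relations at the points where the flow takes place has been studied in three ways.

The first gives convergence in the mean. Dal Maso, DeSimone, and Mora [9] construct a representative of the stress adapted to the plastic flow and, for strictly convex elastic domains, obtain it as a limit in the mean of ball averages. A related trace for the total variation is found in [6]. As observed in [7, Remark 3.2], such results give pointwise convergence only along a subsequence of radii. The pointwise formulas of [8] recover the pairing, rather than the values of the field.

The second rests on interior Sobolev regularity of the stress, for sufficiently regular data. It was followed in [13] for the von Mises criterion, in [5] for planar pressure-dependent criteria, and in [4] for $C^2$ yield surfaces with positive definite second fundamental form.

The third is a blow-up analysis of scalar problems. Chambolle, Goldman, and Novaga [7] prove that, for smooth elliptic anisotropies in dimensions two and three, a calibrating field has a Lebesgue point at every point of the reduced boundary of a calibrated set. Leonardi and Saracco [19] obtain a related planar trace theorem, and show that the rigidity property behind it fails from dimension four on.

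These approaches do not yield a pointwise rule for general yield surfaces with flat faces and corners, for which Koiter's formula was designed. There the stress may have no Lebesgue value at any point of a slip surface. We shall attach to each point the set of *all* essential values of the field, and prove that the classical relations hold for each of them. The results are of two kinds.

The first concerns a compact convex constraint coupled with any homogeneous constant-coefficient equation of constant rank that has a Hölder continuous particular solution. Weak and pointwise normality are equivalent for measures compatible with the equation up to a term in $L^q$, $q>1$ (Theorem 3.4). Neither the condition on $q$ nor the rank condition can be dropped. Under a safe-load condition we deduce pointwise Kuhn–Tucker relations, which for periodic fields are necessary and sufficient and give an exact addition rule.

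The second concerns the pressure-insensitive quasistatic evolutions of [9]. With no assumption beyond those of that existence theory, the flow rule holds pointwise in the body and on its Dirichlet boundary (Theorem 3.8). For differentiable yield modes, each mode and its gradient have Lebesgue values almost everywhere with respect to the corresponding multiplier, even where the stress has none.

Both results come from a differentiation lemma for singular measures. Comparing the field with its averages, as in the method of difference quotients, gives an estimate which need not be summable over the scales. We sum it instead over the levels reached by the density of the multiplier. The tools are Calderón–Zygmund stopping cubes [23] and the covering argument behind the weighted maximal inequality of Fefferman and Stein [11].

## 1. Essential Values and Normal Measures

Let $V$ be a finite-dimensional Euclidean space and let $K\subset V$ be nonempty, compact, and convex. Its support function and its normal cone at $\xi\in K$ are

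$$H(\eta)=\max_{\xi\in K}\xi\cdot\eta,\qquad N_K(\xi)=\{\eta\in V\mid H(\eta)=\xi\cdot\eta\}.$$

Let $\Omega$ be an open subset of $\mathbb R^d$, or the flat torus. Functions on $\Omega$ are extended by zero. The mean of $u$ on the open ball $B_r(x)$ is denoted by $u_r(x)$, and $u_0=u$. The letter $C$ stands for constants which may change from line to line.

A function $u$ has the **Lebesgue value** $c$ at $x\in\overline\Omega$ if

$$\lim_{r\to0}r^{-d}\int_{B_r(x)\cap\Omega}|u-c|\,dy=0.$$

Let $\sigma:\Omega\to K$ be measurable. A point $\xi\in K$ is an **essential value** of $\sigma$ at $x$ if, for every $\varepsilon>0$, the set $\{y\in\Omega\mid|\sigma(y)-\xi|<\varepsilon\}$ has positive upper density at $x$. The essential values form a compact set $\Sigma(x)$.

By compactness of $K$, the set where $\sigma$ lies outside a given neighborhood of $\Sigma(x)$ has density zero at $x$. Hence $\Sigma(x)$ is nonempty at interior points and at points of a smooth boundary. For the same reason, if $\psi$ is continuous on $K$,

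$$\psi\circ\sigma\ \text{has the Lebesgue value }c\text{ at }x\iff\psi=c\ \text{on }\Sigma(x).\tag{1.1}$$

For a $V$-valued Radon measure $p$ we write $p=\nu|p|$ with $|\nu|=1$, and set $H(p)=H(\nu)|p|$. Its singular part with respect to Lebesgue measure is $p^s$. The **normality gap** is the bounded nonnegative function

$$\Delta_r(x)\overset{\text{def}}{=}\frac1{|B_r|}\int_{B_r(x)\cap\Omega}\big[H(\nu(x))-\sigma(y)\cdot\nu(x)\big]\,dy.$$

It equals $H(\nu)-\sigma_r\cdot\nu$ when $B_r(x)\subset\Omega$.

The measure $p$ is **weakly normal** to $\sigma$ in $\Omega$ if $\sigma_r\cdot p\to H(p)$ in the sense of distributions, that is, if $\Delta_r\to0$ in $L^1_{\rm loc}(\Omega,|p|)$. It is **pointwise normal** to $\sigma$ if, for $|p|$-almost every $x$,

$$\nu(x)\in N_K(\xi),\qquad\forall\xi\in\Sigma(x).$$

By (1.1) this means that $\Delta_r(x)\to0$ for $|p|$-almost every $x$. The cone to which $\nu(x)$ is thus confined depends on $\sigma$ alone.

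Pointwise normality implies weak normality, by dominated convergence. For the absolutely continuous part of $p$ the converse follows from Lebesgue's differentiation theorem and Fatou's lemma. Only the singular part is in question.

Finally, let $\mathcal A$ be a linear differential operator on $V$-valued fields, with constant coefficients and homogeneous of order $k\ge1$. Unless otherwise stated it has **constant rank**: the rank of its symbol $\mathcal A(\kappa)$ is the same for all real $\kappa\ne0$.

A measurable field $\sigma:\Omega\to K$ is **admissible** if $\mathcal A\sigma=\mathcal A\varrho$ for some locally Hölder continuous field $\varrho$. A measure $m$ is **compatible** if

$$\int\tau\cdot dm=0\qquad\text{for every }\tau\in C_c^\infty(\Omega;V)\text{ with }\mathcal A\tau=0.$$

By mollification, continuous compactly supported fields with $\mathcal A\tau=0$ may be used as well.

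For the divergence, gradients of $BV$ functions are compatible. For the curl, which governs gradient constraints, divergence-free measures are compatible. The exterior derivative and the operator $\operatorname{div}\operatorname{div}$ of plate theory also have constant rank.

## 2. Classical Rules and the Weak Flow Rule

We use the following forms of the classical rules [10], [22].

**Theorem 2.1** (Addition and Chain Rules). *Let $f_1,f_2$ be convex functionals on a normed space. If one is finite and continuous at a point where the other is finite, then $\partial(f_1+f_2)=\partial f_1+\partial f_2$. If $L$ is a continuous linear operator and $f$ is convex, finite, and continuous, then $\partial(f\circ L)(x)=L'\partial f(Lx)$.*

**Theorem 2.2** (Multipliers in Finite Dimensions). *Let $K=\{\xi\in V\mid g_i(\xi)\le0,\ i=1,\dots,N\}$, where the $g_i:V\to\mathbb R$ are convex and all negative at some point $\xi_0$. For $\xi\in K$, the cone $N_K(\xi)$ consists of the vectors*

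$$\sum_ia_in_i,\qquad a_i\ge0,\quad a_ig_i(\xi)=0,\quad n_i\in\partial g_i(\xi).$$

A simple example shows what goes wrong for fields. In $L^2$ of the circle let

$$\mathcal K=\{\tau\mid|\tau|\le1\},\qquad\mathcal E=\{\tfrac12\cos x+c\mid c\in\mathbb R\},\qquad\sigma=\tfrac12(1+\cos x).$$

Then $\partial\operatorname{ind}_{\mathcal K}(\sigma)=\{0\}$, and $\partial\operatorname{ind}_{\mathcal E}(\sigma)$ is the space of functions of zero mean. Their sum is closed. Yet the constant $1$ is a subgradient of $\operatorname{ind}_{\mathcal K}+\operatorname{ind}_{\mathcal E}$ at $\sigma$. The condition of [22, Theorem 3.3] therefore fails, and the multiplier is a Dirac mass at $x=0$.

The rank condition enters through a theorem of Raiţă [20].

**Theorem 2.3** (Potentials). *If $\mathcal A$ has constant rank, there is a homogeneous constant-coefficient operator $\mathcal B$, of some order $l\ge1$, such that $\operatorname{Im}\mathcal B(\kappa)=\operatorname{Ker}\mathcal A(\kappa)$ for all real $\kappa\ne0$.*

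We next recall the setting of perfect plasticity. Here $d\ge2$, $V$ is the space of trace-free symmetric matrices, and $\sigma_D$ is the projection on $V$ of a symmetric matrix $\sigma$. The symmetric gradient is $Ev$, the symmetric tensor product is $\odot$, and $BD$ is the space of integrable fields $v$ for which $Ev$ is a finite measure.

Let $\Omega$ be a bounded domain of class $C^2$ and let $\Gamma$ be relatively open in $\partial\Omega$. Choose a bounded open set $U\supset\Omega$ with $U\cap\partial\Omega=\Gamma$. We consider fields such that:

(P1) $\sigma\in L^2(\Omega)$ is symmetric, $\sigma_D\in K$ almost everywhere, and $-\operatorname{div}\sigma=f\in L^d(\Omega)$;

(P2) $v\in BD(U)$ and $e\in L^2(U)$ vanish outside $\Omega$, and $p=Ev-e$ is $V$-valued.

The measure $p$ is concentrated on $\Omega\cup\Gamma$, and its part on $\Gamma$ is the boundary slip. The **weak flow rule** is the identity

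$$\int\varphi\,dH(p)=\int_\Omega\big[\varphi f\cdot v-\varphi\,\sigma\cdot e-\sigma\cdot(v\odot\nabla\varphi)\big]dx,\qquad\forall\varphi\in C_c^\infty(U).\tag{2.1}$$

Its right-hand side is the Kohn–Temam pairing.

Every quasistatic evolution satisfies (P1), (P2), and (2.1) at almost every time [9, Section 6]. In that case $p$ is the plastic strain rate, $v$ is the velocity minus the prescribed velocity $\dot w\in H^1$, and $e$ is the elastic strain rate minus $E\dot w$.

Three known facts will be needed.

(F1) Under (P1), $\sigma\in L^s(\Omega)$ for every $s<\infty$ [18, Proposition 2.5].

(F2) The measure $|Ev|$ vanishes on sets of zero Hausdorff measure $\mathcal H^{d-1}$ [1].

(F3) On any ball $B\subset U$ there is an infinitesimal rigid motion $v_B$ such that $\|v-v_B\|_{L^{d/(d-1)}(B)}\le C(d)|Ev|(B)$ [25]. If $v$ vanishes on a ball contained in $B$ and of one quarter its radius, equivalence of norms on rigid motions allows us to take $v_B=0$.

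## 3. New Results

The first subsection proves the equivalence of weak and pointwise normality. The second derives the Kuhn–Tucker relations and the addition rule. The last treats plasticity, where the pressure is unbounded, the loads are only in $L^d$, and slips occur on the boundary.

### *3.1. A Pointwise Normality Rule*

Three lemmas precede the main theorem. The first involves neither convexity nor differential equations.

**Lemma 3.1** (Differentiation Lemma). *Let $0<\alpha\le1$, $b>0$, and $\delta=\alpha^2/(4(d+1))$. Let $\lambda\le\mu$ be finite nonnegative measures on $\mathbb R^d$. Assume that $\lambda$ is singular and that $\mu(B_r(x))=o(r^{d-b})$ as $r\to0$ for $\lambda$-almost every $x$. Let $u\ge0$ be bounded and measurable. Suppose there are $C,R_0>0$ such that*

$$\int_{B_R(z)}u_r\,d\lambda\le CM^{1+\delta}R^d\big[(r/R)^\alpha+M^{-\alpha}\big]\tag{3.1}$$

*whenever*

$$z\in\operatorname{supp}\lambda,\quad0<r\le R\le R_0,\quad1\le M\le R^{-b},\quad\mu(B_{4R}(z))\le MR^d.\tag{3.2}$$

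*Then $u_r(x)\to0$ as $r\to0$ for $\lambda$-almost every $x$.*

*Proof.* Let $M$ range over $2,4,8,\dots$. Set $a=\alpha/(2(d+1))$, so that $a\alpha=2\delta$, and fix $\varepsilon>0$.

*Step 1. Stopping cubes.* For a half-open dyadic cube $Q$, let $R_Q$ be its diameter, let $Q^*$ be its open $4R_Q$-neighborhood, and put $D(Q)=\mu(Q^*)/R_Q^d$.

The maximal cubes with $D(Q)>M$ are disjoint and satisfy $R_Q^d<\mu(\mathbb R^d)/M$. Comparison with the parent cube gives $D(Q)\le2^dM$. Since $Q^*\subset B_{5R_Q}(x)$ for $x\in Q$, the Hardy–Littlewood maximal function of $\mu$ exceeds $M/C$ on these cubes. Its weak-type inequality gives

$$\sum_QR_Q^d\le C/M.\tag{3.3}$$

Let $\mathcal F_M$ consist of those maximal cubes which meet $\operatorname{supp}\lambda$ and satisfy $R_Q\le R_0$ and $2^dM\le R_Q^{-b}$. Denote their union by $U_M$. For $x\in U_M$ let $R_M(x)$ be the diameter of the cube containing $x$, and put $r_M(x)=M^{-a}R_M(x)$.

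Since $\lambda$ is singular, $r^{-d}\mu(B_r(x))\to\infty$ for $\lambda$-almost every $x$. Such a point lies in a maximal cube for every $M$, and the diameter $R$ of this cube tends to zero as $M\to\infty$. The growth assumption gives $M<R^{-d}\mu(B_{5R}(x))=o(R^{-b})$. Hence $\lambda$-almost every $x$ belongs to $U_M$ for all large $M$, and $r_M(x)$ decreases to zero.

For $Q\in\mathcal F_M$, apply (3.1) with $z\in Q\cap\operatorname{supp}\lambda$, with $R=R_Q$, and with $2^dM$ in place of $M$. Summing by (3.3), we get

$$\int_{U_M}u_{tR_M(x)}(x)\,d\lambda(x)\le CM^\delta(t^\alpha+M^{-\alpha}),\qquad0<t\le1.\tag{3.4}$$

*Step 2. Radii close to the stopping radius.* Let $Y_M$ be the set of $x\in U_M$ such that $u_r(x)>\varepsilon$ for some $r$ with $R_M(x)/M\le r\le r_M(x)$.

For such an $r$ there is $t=2^{-j}M^{-a}$, with $j$ an integer and $0\le j\le\log_2M$, such that $r\le tR_M(x)<2r$. Then $u_r(x)\le2^du_{tR_M(x)}(x)$. By (3.4),

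$$\lambda(Y_M)\le C\varepsilon^{-1}M^{\delta-a\alpha}\log M=C\varepsilon^{-1}M^{-\delta}\log M.\tag{3.5}$$

*Step 3. The remaining radii.* Let $Z_M$ be the set of $x\in U_M\cap U_{2M}$ such that $u_r(x)>\varepsilon$ for some $r$ with $r_{2M}(x)<r<R_M(x)/M$. This range may contain arbitrarily many dyadic scales, but the density of $\mu$ is controlled throughout it.

Indeed $\rho=(2M)^ar$ exceeds $R_{2M}(x)$. By maximality, the dyadic cube $Q'\ni x$ with diameter in $[2\rho,4\rho)$ has $D(Q')\le2M$. Since $B_{5r}(x)\subset(Q')^*$,

$$\mu(B_{5r}(x))\le CM^{1+ad}r^d.\tag{3.6}$$

Divide each $Q\in\mathcal F_M$ into $M^d$ equal cubes $P$, of diameter $\ell=R_Q/M$. By (3.3), the cubes with $\lambda(P)\le M^{1-a}\ell^d$ have total $\lambda$-measure at most $CM^{-a}$.

Let $P$ be any other cube. Vitali's lemma provides disjoint balls $B_{r_i}(x_i)$, with $x_i\in Z_M\cap P$ and $r_i$ as in the definition of $Z_M$, whose fivefold enlargements cover $Z_M\cap P$. For every $x\in P$, all the disjoint balls lie in $B_{2\ell}(x)$. Thus (3.6) yields

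$$\lambda(Z_M\cap P)\le CM^{1+ad}\sum_ir_i^d\le C\varepsilon^{-1}M^{1+ad}\ell^d\,u_{2\ell}(x),\qquad\forall x\in P.$$

We average over $P$ with respect to $\lambda$. As $\lambda(P)>M^{1-a}\ell^d$,

$$\lambda(Z_M\cap P)\le C\varepsilon^{-1}M^{a(d+1)}\int_Pu_{2\ell}\,d\lambda.$$

Now sum over $P$ and use (3.4) with $t=2/M$. Since $a(d+1)=\alpha/2$,

$$\lambda(Z_M)\le CM^{-a}+C\varepsilon^{-1}M^{\delta-\alpha/2}.\tag{3.7}$$

*Step 4. Conclusion.* Since $\delta<\alpha/2$, the bounds (3.5) and (3.7) are summable over $M=2,4,8,\dots$. By the Borel–Cantelli lemma, $\lambda$-almost every $x$ belongs to only finitely many of the sets $Y_M$ and $Z_M$. Every sufficiently small $r$ lies in $(r_{2M}(x),r_M(x)]$ for a large $M$, so that $u_r(x)\le\varepsilon$. Letting $\varepsilon\to0$ along a sequence completes the proof. □

**Lemma 3.2.** *Let $\sigma:\Omega\to K$ be measurable and let $\nu$ be a Borel field of unit vectors. Lemma 3.1 remains true with $\Delta_r$ in place of $u_r$, both in (3.1) and in the conclusion.*

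*Proof.* Partition the unit sphere of $V$ into finitely many nonempty Borel sets $S_j$ of diameter at most $\varepsilon$. For $y\in\Omega$ put

$$u^j(y)=\inf_{\eta\in S_j}\big[H(\eta)-\sigma(y)\cdot\eta\big]\ge0.$$

Where $\nu(x)\in S_j$ we have $u^j_r(x)\le\Delta_r(x)\le u^j_r(x)+C\varepsilon$, with $C$ depending only on $K$. Lemma 3.1 applies to $u^j$ and to the restriction of $\lambda$ to $\{\nu\in S_j\}$. Hence $\limsup_{r\to0}\Delta_r\le C\varepsilon$ at $\lambda$-almost every point, and $\varepsilon$ is arbitrary. □

The next lemma cuts off a difference of averages while preserving the differential constraint. Its Fourier decomposition is the usual one for operators of constant rank [12], [20].

**Lemma 3.3.** *Let $\sigma$ be bounded and satisfy $\mathcal A\sigma=\mathcal A\varrho$ in $B_{4R}(z)$, where $\varrho\in C^{0,\gamma}(B_{4R}(z))$. Let $\varphi(x)=\varphi_0((x-z)/R)$ with $\varphi_0\in C_c^\infty(B_2(0))$. For $0\le\varepsilon<r\le R$ there is a bounded field $\tau$, supported in $\operatorname{supp}\varphi$ and continuous if $\varepsilon>0$, such that*

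$$\mathcal A\tau=0,\qquad\|\tau-\varphi(\sigma_\varepsilon-\sigma_r)\|_\infty\le C\big[(r/R)^{1/2}+r^\gamma\big].$$

*The constant depends only on $\mathcal A$, $\varphi_0$, and bounds for $\|\sigma\|_\infty$ and $\|\varrho\|_{C^{0,\gamma}}$.*

*Proof.* On $B_{2R}(z)$ we have $|\varrho_\varepsilon-\varrho_r|\le Cr^\gamma$. It is therefore enough to treat $\zeta=\sigma-\varrho$, with the bound $C(r/R)^{1/2}\|\zeta\|_\infty$. By scaling we take $z=0$ and $R=1$.

Choose $\chi\in C_c^\infty(B_4)$ equal to $1$ on $B_3$, and extend $\chi\zeta$ with period $10$ in each variable. Since $\mathcal A\zeta=0$, Leibniz's formula gives

$$\mathcal A(\chi\zeta)=\sum_{|\beta|\le k-1}\partial^\beta(c_\beta\zeta),\qquad c_\beta\in C_c^\infty(B_4).$$

Take $\mathcal B$ from Theorem 2.3 and denote the Moore–Penrose inverse by a superscript $+$. Define periodic fields $w$ and $\eta$ by their Fourier coefficients:

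$$\hat w(\kappa)=i^{-l}\mathcal B(\kappa)^+\,\widehat{\chi\zeta}(\kappa),\qquad\hat\eta(\kappa)=i^{-k}\mathcal A(\kappa)^+\,\widehat{\mathcal A(\chi\zeta)}(\kappa),\qquad\kappa\ne0,$$

with $\hat w(0)=0$ and $\hat\eta(0)=\widehat{\chi\zeta}(0)$. The matrices $\mathcal B(\kappa)\mathcal B(\kappa)^+$ and $\mathcal A(\kappa)^+\mathcal A(\kappa)$ are complementary orthogonal projections, so $\chi\zeta=\mathcal Bw+\eta$.

Because the ranks are constant, the two pseudoinverses are smooth away from the origin. They are homogeneous of degrees $-l$ and $-k$. The periodic Mikhlin multiplier theorem gives

$$\|w\|_{W^{l,2d}}+\|\eta\|_{W^{1,2d}}\le C\|\zeta\|_\infty.$$

By Morrey's embedding, $\eta$ and the derivatives of $w$ of order less than $l$ are bounded in $C^{0,1/2}$ by $C\|\zeta\|_\infty$.

Set $\tau=\mathcal B[\varphi(w_\varepsilon-w_r)]$. Then $\mathcal A\tau=0$, and

$$\tau=\varphi(\zeta_\varepsilon-\zeta_r)-\varphi(\eta_\varepsilon-\eta_r)+\sum_{|\beta|<l}c'_\beta\,\partial^\beta(w_\varepsilon-w_r),$$

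where the $c'_\beta$ are smooth and supported in $\operatorname{supp}\varphi$. All terms after the first are continuous and bounded by $Cr^{1/2}\|\zeta\|_\infty$. The first is continuous when $\varepsilon>0$. □

**Theorem 3.4** (The Pointwise Normality Rule). *Let $\mathcal A$ have constant rank and let $\sigma:\Omega\to K$ be admissible. Let $p$ be a Radon measure on $\Omega$ such that $p+e$ is compatible for some $e\in L^q_{\rm loc}(\Omega;V)$, $q>1$. Then $p$ is weakly normal to $\sigma$ if and only if it is pointwise normal to $\sigma$.*

*In that case, if $K$ is strictly convex with nonempty interior, $\sigma$ has the Lebesgue value $\nabla H(\nu(x))$ at $|p|$-almost every $x$.*

*Proof.* By Section 1 it suffices to assume weak normality and to show that $\Delta_r\to0$ almost everywhere for $|p^s|$. The assertion is local, so we work in $\mathbb R^d$ and take $q<\infty$.

Fix a compact set $S\subset\Omega$ and a compact neighborhood $S'\subset\Omega$ of $S$, on which $\varrho$ is Hölder continuous with exponent $\gamma$. Let $\lambda$ be the restriction of $|p^s|$ to $S$, and let $\mu$ be the restriction of $|p|+|e|^qdx$ to $S'$. Take $b=d+1$, for which the growth assumption of Lemma 3.1 is trivial. Choose $R_0$ so that $B_{4R_0}(z)\subset S'$ for $z\in S$.

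Assume (3.2) and write $B=B_{4R}(z)$. Then

$$\int_B|e|\,dx\le CM^{1/q}R^d,\qquad|p+e|(B)\le CMR^d,\qquad r^\gamma\le M^{-\gamma/b}.$$

In Lemma 3.3 take a fixed $\varphi_0\ge0$ equal to $1$ on $B_1$. Weak normality gives

$$\int_{B_R(z)}\Delta_r\,d\lambda\le\int\varphi\Delta_r\,d|p|=\lim_{\varepsilon\to0}\int\varphi(\sigma_\varepsilon-\sigma_r)\cdot dp.$$

Write $p=(p+e)-e$. The field $\tau$ of Lemma 3.3 is annihilated by $p+e$, so the last integral is at most

$$C\big[(r/R)^{1/2}+r^\gamma\big]|p+e|(B)+C\int_B|e|\,dx\le CMR^d\big[(r/R)^{1/2}+M^{-\gamma/b}+M^{1/q-1}\big].$$

This is (3.1) for $\Delta_r$, with $\alpha=\min\{1/2,\gamma/b,1-1/q\}$. Lemma 3.2 gives pointwise normality on $S$, and we exhaust $\Omega$ by such sets.

If $K$ is strictly convex, $\nabla H(\nu(x))$ is its only point with normal $\nu(x)$. It is then the only essential value, and (1.1) applies. □

**Examples.** The first example shows that, without strict convexity, $\Sigma(x)$ need not be a single point. In the plane $(x,y)$ take $\mathcal A=\operatorname{div}$, $K=[-1,1]^2$, and

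$$\sigma=(\operatorname{sign}y,\,1),\qquad p=D\mathbf 1_{\{y>0\}},\qquad e=0.$$

This describes a slip in antiplane shear with a square elastic domain. The measure $p$ is compatible and normal to $\sigma$, but $\sigma$ jumps along the whole slip line.

The second example shows that Theorem 3.4 is false for $q=1$. Take $\mathcal A=\operatorname{div}$, $\Omega=(0,1)\times(-1,1)$, and $K=[-2,2]\times[-1,1]$.

For $j\ge1$ let $t_j=8^{-j}$. Choose pairwise disjoint finite sets $\mathcal R_j\subset\{t_j^n\mid n\ge1\}$ with $(1-t_j)^{\#\mathcal R_j}\le2^{-j}$, and put $\ell_j=\min\mathcal R_j$. For $r\in\mathcal R_j$ define

$$G_j=\bigcup_{m\in\mathbb Z}\ell_j[m,m+4^{-j}],\qquad I_r=\bigcup_{m\in\mathbb Z}\frac r{t_j}[m,m+t_j],$$

$$A_j(x)=\int_0^x(2^{-j}\mathbf 1_{G_j}-t_j),\qquad\beta_r(x)=\int_0^x(\mathbf 1_{I_r}-t_j).$$

These functions are periodic, with $|A_j|\le t_j\ell_j$ and $|\beta_r|\le r$. Let $\omega$ be the continuous function which vanishes outside $(1,4)$, equals $1$ on $[2,3]$, and is affine on $[1,2]$ and $[3,4]$. Set

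$$\psi(x,y)=\sum_j\Big[t_jx+(1-|y|/\ell_j)^+A_j(x)+\sum_{r\in\mathcal R_j}\omega(|y|/r)\beta_r(x)\Big].$$

For each $j$, at most one cutoff in the bracket is nonzero at a given $y$. Moreover all the intervals $(r,4r)$ are disjoint. It follows that $0\le\partial_x\psi\le2$ and $|\partial_y\psi|\le2$, each bracket being nondecreasing in $x$. Hence $\sigma=(\partial_y\psi,1-\partial_x\psi)$ is divergence free and takes values in $K$.

The set $F=(0,1)\setminus\bigcup_jG_j$ has measure at least $2/3$. By Gagliardo's trace theorem [14], $\mathbf 1_F$ is the trace on $y=0$ of a function $v\in W^{1,1}((0,1)^2)$. Extend $v$ by zero to $y<0$. Then $Dv=e+p$ is compatible, where $e\in L^1$ and $p$ is the vector $(0,1)$ times length measure on $F\times\{0\}$.

The derivative of $\psi(\cdot,0)$ is $\sum_j2^{-j}\mathbf 1_{G_j}$, which vanishes on $F$. It is the weak\* limit in $L^\infty$ of the ball means of $\partial_x\psi$ at the points $(x,0)$, because the means of $\psi$ converge uniformly. Thus $p$ is weakly normal to $\sigma$.

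On the other hand, for $r=t_j^n$ the condition $x\in I_r$ says that the $n$th digit of $x$ in base $8^j$ is zero. By independence of the digits and the Borel–Cantelli lemma, almost every $x$ lies in $I_r$ for arbitrarily small $r$. For such $r$, the ball $B_{4r}(x,0)$ contains a square of side $r$ on which $\partial_x\psi\ge1$, so that $\Delta_{4r}(x,0)\ge1/(16\pi)$. Pointwise normality fails at $|p|$-almost every point.

The third example shows that the rank condition cannot be omitted. In the plane take $V=\mathbb R$, $K=[0,1]$, and $\mathcal A=\partial_x$, for which every measure is compatible. Let $\lambda$ be the middle-third Cantor measure. Choose unions $F_j$ of its intervals of generation $j$ such that $\lambda(F_j)\to0$ and each point of the Cantor set lies in infinitely many $F_j$. Let $G$ be the union of the middle thirds of all the chosen intervals. Put $\sigma=1-\mathbf 1_G(y)$ and $p=dx\otimes\lambda$.

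For $3^{-n-1}<r\le3^{-n}$, an interval of radius $r$ has $\lambda$-measure at most $C2^{-n}$. Counting the gaps of each generation gives

$$\int_{\{0<x<1\}}\Delta_r\,d|p|\le\frac Cr\int_G\lambda((y-r,y+r))\,dy\le C\sum_j(2/3)^{|j-n|}\lambda(F_j)\longrightarrow0.$$

Hence $p$ is weakly normal. However, $G$ has positive upper density at every point of the Cantor set, so $0$ is an essential value on the whole support of $p$.

### *3.2. Kuhn–Tucker Relations and a New Addition Rule*

In this subsection the compact set $K$ is given by functions $g_i$ as in Theorem 2.2. A **Kuhn–Tucker system** for $\sigma$ consists of finite nonnegative measures $\lambda_i$ and bounded Borel fields $n_i$ such that, for each $i$ and $\lambda_i$-almost every $x$,

$$g_i(\xi)=0\quad\text{and}\quad n_i(x)\in\partial g_i(\xi),\qquad\forall\xi\in\Sigma(x).\tag{3.8}$$

If $g_i$ is differentiable, its gradient is continuous. By (1.1), condition (3.8) then says that $g_i\circ\sigma$ has the Lebesgue value $0$ at $x$ and that $\nabla g_i\circ\sigma$ has the Lebesgue value $n_i(x)$.

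**Lemma 3.5.** *A finite measure $p$ is pointwise normal to $\sigma$ if and only if $p=\sum_in_i\lambda_i$ for a Kuhn–Tucker system.*

*Proof.* Given a unit vector $\nu$, choose $\bar\xi\in K$ with $\nu\in N_K(\bar\xi)$, and write $\nu=\sum_ia_in_i$ as in Theorem 2.2. The $n_i$ are uniformly bounded. So are the $a_i$, since

$$\nu\cdot(\bar\xi-\xi_0)\ge\sum_ia_i|g_i(\xi_0)|.$$

The set of all such $(\nu,\bar\xi,a,n)$ is therefore compact, and $(\bar\xi,a,n)$ can be selected as a Borel function of $\nu$.

Let $\xi$ be any other point of $K$ with normal $\nu$. Then $\sum_ia_in_i\cdot(\xi-\bar\xi)=0$, while for $a_i>0$,

$$n_i\cdot(\xi-\bar\xi)\le g_i(\xi)\le0.$$

Both inequalities must be equalities. Hence $g_i(\xi)=0$ and $n_i\in\partial g_i(\xi)$ whenever $a_i>0$. If $p$ is pointwise normal, the fields $n_i(\nu(x))$ and the measures $\lambda_i=a_i(\nu)|p|$ thus form the required system.

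Conversely, (3.8) implies $n_i(x)\in N_K(\xi)$ for every $\xi\in\Sigma(x)$. The density of $p$ with respect to $\sum_i\lambda_i$ is almost everywhere a nonnegative combination of such vectors, and so belongs to the same cones. □

Let now $\Omega$ be bounded, or the torus. Put $X=L^s(\Omega;V)$ with $1\le s<\infty$, and let $\mathcal K$ be the set of fields with values in $K$. Let $\mathcal E$ be an affine subspace of $X$ such that:

(E1) for some locally Hölder continuous $\varrho$, every $\tau\in\mathcal E$ satisfies $\mathcal A\tau=\mathcal A\varrho$;

(E2) $\mathcal E$ is invariant under addition of bounded fields $\tau$ with compact support in $\Omega$ and $\mathcal A\tau=0$;

(E3) some field of $\mathcal E$ takes its values in a compact subset of $\operatorname{int}K$.

The first two conditions leave the choice of boundary conditions free. The third is the safe-load condition. It does not make Theorem 2.1 applicable in $X$, where $\mathcal K$ has empty interior.

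**Theorem 3.6** (Pointwise Kuhn–Tucker Conditions). *Assume (E1)–(E3), with $\mathcal A$ of constant rank. Let $J:X\to\mathbb R$ be convex and continuous, and let $\sigma\in\mathcal K\cap\mathcal E$.*

(a) *If $\sigma$ minimizes $J$ on $\mathcal K\cap\mathcal E$, there are $e\in\partial J(\sigma)$ and a Kuhn–Tucker system for $\sigma$ on $\Omega$ such that $e+\sum_in_i\lambda_i$ is compatible.*

(b) *Conversely, these conditions imply $J(\sigma)\le J(\tau)$ for all $\tau\in\mathcal K\cap\mathcal E$ such that $\tau-\sigma$ has compact support in $\Omega$.*

*On the torus the conditions are therefore necessary and sufficient for a minimum.*

*Proof.* (a) As is customary for integral functionals [21], we first work in $L^\infty$. There $\operatorname{ind}_{\mathcal K}$ is continuous at a point of $\mathcal E$, by (E3). Theorem 2.1 gives $e\in\partial J(\sigma)$ and $\Lambda\in(L^\infty)'$ such that

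$$\langle\Lambda,\tau-\sigma\rangle\le0\quad\forall\tau\in\mathcal K,\qquad\langle\Lambda+e,\tau-\sigma\rangle=0\quad\forall\tau\in\mathcal E\cap L^\infty.$$

Here $e\in X'=L^q$ with $q>1$. Let $p$ be the finite measure which represents $\Lambda$ on $C_c(\Omega;V)$. By (E2), $p+e$ is compatible.

Take $\varphi\in C_c^\infty(B_{2R}(z))$ with $0\le\varphi\le1$, where $R$ is small and $\overline{B_{4R}(z)}\subset\Omega$. Lemma 3.3 with $\varepsilon=0$ and (E2) give $\langle\Lambda+e,\varphi(\sigma-\sigma_r)\rangle\to0$. The contribution of $e$ tends to zero by dominated convergence. Hence

$$\lim_{r\to0}\int\varphi\,\sigma_r\cdot dp=\langle\Lambda,\varphi\sigma\rangle.$$

For every continuous $\xi:\Omega\to K$, the field $\sigma+\varphi(\xi-\sigma)$ belongs to $\mathcal K$, so that $\langle\Lambda,\varphi\sigma\rangle\ge\int\varphi\,\xi\cdot dp$. The supremum of the right-hand side over $\xi$ is $\int\varphi\,dH(p)$, by Lusin's theorem and projection onto $K$; compare [15]. Since $\Delta_r\ge0$, we conclude that $\int\varphi\Delta_r\,d|p|\to0$. Thus $p$ is weakly normal, and Theorem 3.4 and Lemma 3.5 apply.

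(b) The measure $p=\sum_in_i\lambda_i$ is pointwise normal, hence weakly normal. Let $S\subset\Omega$ be a compact neighborhood of the support of $\tau-\sigma$. For small $r$, compatibility gives

$$\int e\cdot(\tau_r-\sigma_r)\,dx=\int_S(\sigma_r-\tau_r)\cdot dp\ge-\int_S\Delta_r\,d|p|.$$

In the limit, $J(\tau)-J(\sigma)\ge\int e\cdot(\tau-\sigma)\,dx\ge0$. □

**Corollary 3.7** (The Addition Rule). *On the torus, assume (E1)–(E3), with $\mathcal A$ of constant rank. Let $\mathcal N(\sigma)$ be the cone of measures pointwise normal to $\sigma$, and let $\mathcal C$ be the space of compatible measures. Then*

$$\partial(\operatorname{ind}_{\mathcal K}+\operatorname{ind}_{\mathcal E})(\sigma)=\big[\mathcal N(\sigma)+\mathcal C\big]\cap X',\qquad\forall\sigma\in\mathcal K\cap\mathcal E.$$

*Proof.* An element $h\in X'$ belongs to the left-hand side exactly when $\sigma$ minimizes $-\langle h,\cdot\rangle$ on $\mathcal K\cap\mathcal E$. Apply Theorem 3.6 and Lemma 3.5. □

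The formula contains no closure, and no qualification has to be checked at the point $\sigma$.

### *3.3. Applications to Perfect Plasticity*

We return to the setting of (P1) and (P2). Essential values and the gap $\Delta_r$ now refer to $\sigma_D$.

**Theorem 3.8** (The Pointwise Flow Rule). *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain of class $C^2$, and let $K$ be any nonempty compact convex set of trace-free symmetric matrices. Under (P1) and (P2), the weak flow rule (2.1) holds if and only if*

$$\nu(x)\in N_K(\xi),\qquad\forall\xi\in\Sigma(x),$$

*for $|p|$-almost every $x\in\Omega\cup\Gamma$.*

*Proof. Step 1. A translation estimate.* Put $t=2d/(2d-1)$. For compactly supported $w\in BD(\mathbb R^d)$,

$$\|w(\cdot+h)-w\|_{L^t}\le C|h|^{1/2}|Ew|(\mathbb R^d).\tag{3.9}$$

Indeed the Laplacian of $w$ equals $2\operatorname{div}Ew-\nabla\operatorname{tr}Ew$. Hence $w=\Phi*Ew$, where $\Phi$ is smooth away from the origin and homogeneous of degree $1-d$. The difference $\Phi(\cdot+h)-\Phi$ belongs to $L^t$, because $1<t<d/(d-1)$. By scaling its norm is at most $C|h|^{1-d+d/t}=C|h|^{1/2}$.

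*Step 2. Averages from inside the body.* Fix a compact set $S$ contained either in $\Omega$ or in $\Gamma$. Let $z\in S$ and $0<r\le R\le R_0$, where $R_0$ is small depending on $S$. Write $B=B_{4R}(z)$.

If $S\subset\Omega$, we require $\overline B\subset\Omega$ and put $W=B_1(0)$. If $S\subset\Gamma$, we require $\overline B\subset U$ and let $n$ be the inner normal at $z$. On $B$, the gradient of the signed distance from $\partial\Omega$, taken positive inside, differs from $n$ by at most $c_0R$, with $c_0$ depending on $\Omega$. In this case we put

$$W=\{h\in B_1(0)\mid h\cdot n>c_0R\}.$$

In both cases $|W|\ge|B_1|/4$, and $x+rW\subset\Omega$ for $x\in\overline\Omega\cap B_{2R}(z)$. In the second case, if $x\in\Gamma\cap B_{2R}(z)$, $|h|<1$, and $x+rh\in\Omega$, then $h\cdot n>-c_0R$. For these $x$, the set $x+rW$ therefore fills $B_r(x)\cap\Omega$ up to a volume $CRr^d$.

Define

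$$Tu(x)=\frac1{|W|}\int_Wu(x+rh)\,dh,\qquad\Delta'_r=H(\nu)-T\sigma\cdot\nu.$$

Since $\nu$ is trace free, the preceding inclusions give

$$0\le\Delta'_r\le4\Delta_r\ \text{ on }\overline\Omega\cap B_{2R}(z),\qquad\Delta_r\le\Delta'_r+CR\ \text{ on }S\cap B_{2R}(z).\tag{3.10}$$

The set $W$ has finite perimeter. By (F1), $T\sigma$ is thus continuous and belongs to $W^{1,s}$ for all finite $s$. It satisfies $-\operatorname{div}T\sigma=Tf$ in $\Omega\cap B_{2R}(z)$. By approximation, and since $v\in L^{d/(d-1)}(B)$, we may test $Ev=e+p$ with $\varphi T\sigma$ for $\varphi\in C_c^\infty(B_{2R}(z))$. This gives

$$\int\varphi\,T\sigma\cdot dp=\int_\Omega\big[\varphi\,Tf\cdot v-\varphi\,T\sigma\cdot e-T\sigma\cdot(v\odot\nabla\varphi)\big]dx.\tag{3.11}$$

As $r\to0$ with $R$ fixed, the right-hand side tends to that of (2.1).

If $p$ is pointwise normal, (3.10) and dominated convergence show that the left-hand side tends to $\int\varphi\,dH(p)$. A partition of unity then proves (2.1).

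Assume from now on that (2.1) holds. The same limit shows that $p$ is weakly normal in $\Omega$. This settles its absolutely continuous part.

*Step 3. The singular part.* Take $\alpha=1/6$, $b=3/2$, and $s=1/\delta=144(d+1)$. Let $\lambda$ be the restriction of $|p^s|$ to $S$, and set

$$\mu=|p|+\big(|e|^2+|f|^d+|\sigma|^s\big)dx.$$

This measure is finite, by (F1). Hence $\limsup_{r\to0}r^{1-d}\mu(B_r(x))$ is finite outside an $\mathcal H^{d-1}$-null set [2, Theorem 2.56]. By (F2), the growth assumption of Lemma 3.1 is met.

Assume (3.2). Then $R\le M^{-2/3}$, and Hölder's inequality gives

$$|Ev|(B)\le CMR^d,\qquad\|e\|_{L^2(B)}\le M^{1/2}R^{d/2},\qquad\|f\|_{L^d(B)}\le M^{1/d}R\le M^{-1/6},$$

$$\|\sigma\|_{L^2(B)}\le CM^\delta R^{d/2},\qquad\|\sigma\|_{L^{2d}(B)}\le CM^\delta R^{1/2}.$$

Choose $0\le\varphi\le1$ equal to $1$ on $B_R(z)$, with $|\nabla\varphi|\le C/R$ and $|\nabla^2\varphi|\le C/R^2$. Subtracting (3.11) from (2.1), we obtain

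$$\int\varphi\Delta'_r\,d|p|=\int_\Omega\big[\varphi(f-Tf)\cdot v-\varphi(\sigma-T\sigma)\cdot e-(\sigma-T\sigma)\cdot(v\odot\nabla\varphi)\big]dx.\tag{3.12}$$

If $S\subset\Omega$, the equilibrium equations for $\sigma$ and $T\sigma$ show that the right-hand side is unchanged when a rigid motion is subtracted from $v$. If $S\subset\Gamma$, then $v$ vanishes on $B_R(z-2Rn)$ for small $R_0$. By (F3) we may suppose in either case that

$$\|v\|_{L^{d/(d-1)}(B)}\le CMR^d,\qquad\|v\|_{L^1(B)}\le CMR^{d+1}.$$

The first term of (3.12) is then bounded by $CM^{5/6}R^d$, and the second by $CM^{1/2+\delta}R^d$.

For the third term put $G=v\odot\nabla\varphi$. Each field $v\,\partial_j\varphi$ has compact support, and its symmetric gradient has mass at most $CMR^{d-1}$. Moving the translations from $\sigma$ to $G$ and using (3.9), we get

$$\Big|\int(\sigma-T\sigma)\cdot G\,dx\Big|\le\|\sigma\|_{L^{2d}(B)}\sup_{|h|\le r}\|G-G(\cdot-h)\|_{L^t}\le CM^{1+\delta}R^d(r/R)^{1/2}.$$

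Finally, by (3.10),

$$\int_{B_R(z)}\Delta_r\,d\lambda\le\int\varphi\Delta'_r\,d|p|+CMR^{d+1}\le CM^{1+\delta}R^d\big[(r/R)^{1/6}+M^{-1/6}\big].$$

Lemma 3.2 shows that $\Delta_r\to0$ at $\lambda$-almost every point. Countably many sets $S$ exhaust $\Omega$ and $\Gamma$, and the theorem follows. □

**Corollary 3.9** (Koiter's Rule). *For any quasistatic evolution in the sense of [9], the following assertions hold at almost every time.*

(a) *The plastic strain rate $\dot p$ is pointwise normal to $\sigma_D$ on $\Omega\cup\Gamma$.*

(b) *If $K$ is strictly convex, $\sigma_D$ has a Lebesgue value at $|\dot p|$-almost every point of $\Omega\cup\Gamma$, and the direction of $\dot p$ is normal to $K$ at that value.*

(c) *If $K$ is defined as in Theorem 2.2 by differentiable yield modes $g_i$, there are finite measures $\lambda_i\ge0$ on $\Omega\cup\Gamma$ such that*

$$\dot p=\sum_i\big[\nabla g_i(\sigma_D)\big]^\sim\,\lambda_i,\qquad\big[g_i(\sigma_D)\big]^\sim=0\quad\lambda_i\text{-almost everywhere}.$$

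*The tilde denotes the Lebesgue value, whose existence $\lambda_i$-almost everywhere is part of the assertion.*

*Proof.* Combine Theorem 3.8, Lemma 3.5, and (1.1). □

For a crystal with a bounded polyhedral set $K$, assertion (c) is Schmid's law. The resolved shear stress of each slip system has its critical value as Lebesgue value at almost every point with respect to the slip rate of that system.

**A Special Case.** The proof of Theorem 3.8 also applies to a scalar $v\in BV(U)$ with $Dv=e+p$, and to a vector field $\sigma$ with values in a compact convex set $K\subset\mathbb R^d$ and $\operatorname{div}\sigma\in L^d$. Constants replace rigid motions, (F1) is trivial, and (F2), (F3), and (3.9) hold for the gradient.

Take $U=\Omega$, $e=0$, and $K$ strictly convex with nonempty interior. A field which calibrates $v$ then has a Lebesgue value $|Dv|$-almost everywhere. For a calibrated set this means $\mathcal H^{d-1}$-almost everywhere on its reduced boundary, in every dimension. The theorem of [7] reaches every point of that boundary, but requires $d\le3$ and a smooth elliptic anisotropy.

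## 4. Conclusions

For a compact convex constraint and a constant-rank equation with a Hölder continuous particular solution, the passage to measure multipliers does not destroy the pointwise form of the Kuhn–Tucker relations. They hold at every essential value of the field, provided the multiplier differs from a compatible measure by a function integrable to a power greater than one.

In pressure-insensitive perfect plasticity this function is the elastic strain rate, which is square integrable. The expression of the flow by plastic multipliers and gradients of the yield modes therefore remains valid on slip surfaces, on the Cantor part of the flow, and on the Dirichlet boundary.

Two restrictions should be noted. Unbounded sets of admissible deviators, such as those of the Mohr–Coulomb criterion, are not covered. For a general operator on a bounded domain, sufficiency of the Kuhn–Tucker conditions has been proved only against compactly supported variations, since a full converse would require boundary multipliers adapted to the operator.
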